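# Appraising the Forbidden Treasure: Exact Minimax Risk and a Phase Transition for Single Records in Gaussian Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Medical databases hold many "single-record" patients, whose outcomes are observed without any history. Hybrid reduced-rank regression (HiRRR) pools $n_1$ such patients with $n$ multi-record patients, and its error bound suggests an effective sample size of $n+n_1$. We determine how much any method can gain from this pooling in worst-case prediction error. The setting has $p$ predictors, $q$ outcomes, known rank $r<q$, standard Gaussian noise, and $r\le p\le n\le n_1$. Latent second moments are at least as large among single-record patients as among the others.

Put $d=q-r$, $w=n/(n+n_1)$ and $\gamma=p/(w\sqrt{n_1d})$. The minimax risk is at least $rp+wrd$, with equality in finite samples once $\gamma$ exceeds a universal multiple of $\sqrt{q/d}$. For fixed $q$ and $p\to\infty$, it equals
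$$rp+rd\{w+(1-w)(1-\gamma)_+^2\}+o(1).$$
The pooled sample size thus ceases to describe the worst case at the sharp threshold $\gamma=1$. Reaching that threshold takes on the order of $dn^2/p^2$ single records. Explicit shrinkage versions of HiRRR attain these values.

## 1 Introduction

Risk models built from health records usually discard patients with only one encounter. Yin, Sacco, Aseltine, Wang and Chen (2025) observed that these patients still carry information when a target outcome is modeled jointly with surrogates. Their HiRRR method shares one loading matrix between a reduced-rank regression (RRR) for multi-record patients and a low-rank fit for single-record patients. Under signal-strength and noise conditions, their Theorem 4.2 bounds the loading error by a multiple of $\sqrt{q/(n+\lambda n_1)}$, where $\lambda\in[0,1]$ weights the single records.

That bound leaves open whether another method could extract more. It also does not say whether the benefit carries over to prediction when the signal may be weak. Rates cannot settle these questions. The prediction error of RRR has order $r(p+q)$ (Bunea et al., 2011), and even a known loading matrix leaves a minimax risk of $rp$. When $p\ge q$, the whole value of single records therefore lies in the constant.

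The closest earlier results are of three kinds.

- For one noisy matrix, Donoho and Gavish (2014, Theorem 9) proved the minimax lower bound $r(p+q-r-1)$. Gavish and Donoho (2017) derived asymptotically optimal singular value shrinkage.
- For several data sources, Ma and Ma (2024) and Cai et al. (2026) obtained minimax rates for shared subspaces. Zhao et al. (2026) bounded the risk of spectral transfer in regression, without sharp constants.
- Hong et al. (2023) and Baharav et al. (2025) found exact limits and optimal weights for pooled spectral estimators of a subspace at given signal strengths. Duan et al. (2024) studied the weighting of a target panel against an auxiliary one.

We study the minimax prediction risk of the hybrid problem over all estimators and all signal strengths. We find its exact finite-sample value on one side of a threshold. For fixed $q$ and large $p$, we find it on both sides with an additive error tending to zero, although the risk itself diverges. We know of no earlier determination of this risk or of the threshold.

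The tools are classical: the van Trees inequality (Gill and Levit, 1995), Stein's identity (Stein, 1981), and matrix shrinkage (Efron and Morris, 1972). Offsetting second-order error by shrinkage is an idea from second-order minimax theory (Levit, 1980). A step particular to this problem is a rotation that turns the risk of the multi-record block into two terms to which Stein's identity applies.

Section 2 examines the published simulations. Section 3 formulates the problem, and Section 4 gives the estimators and theorems. Section 5 evaluates the formulas at the dimensions of the suicide risk study, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Reported Errors & Exploratory Analysis

Yin et al. simulate Gaussian outcomes with $n=2000$, $n_1=7000$ and $p=300$. A rank-$r$ coefficient matrix has $rp+rd$ free parameters, of which $rd$ describe the loading space. If pooling discounts those $rd$ parameters by $w=2/9$, the total prediction error should be $rp+wrd$.

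**Table 1.** Total prediction error multiplied by $100/(nq)$. The last three columns are values reported by Yin et al. at their strongest and weakest signals.

| $(q,r)$ | $\gamma$ | $rp+rd$ | $rp+wrd$ | RRR, strong | HiRRR, strong | HiRRR, weak |
|---|---|---|---|---|---|---|
| (10, 3) | 6.1 | 4.605 | 4.523 | 4.60 | 4.53 | 4.64 |
| (30, 3) | 3.1 | 1.635 | 1.530 | 1.63 | 1.53 | 1.58 |
| (100, 10) | 1.7 | 1.950 | 1.600 | 1.95 | 1.60 | 1.65 |

The count matches HiRRR at strong signals and is exceeded at weak ones. These values are trimmed means under random designs, so they serve only as motivation. We ask whether $rp+wrd$ is a limit for every method, and when it can be guaranteed at every signal strength.

## 3 A Minimax Framework for Hybrid Learning

### 3.1 Setup & Formulation

We observe
$$Y=XAB^\top+E\in\mathbb R^{n\times q},\qquad \widetilde Y=\widetilde LB^\top+\widetilde E\in\mathbb R^{n_1\times q}.$$
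The unknown parameters are $A\in\mathbb R^{p\times r}$, $\widetilde L\in\mathbb R^{n_1\times r}$, and $B\in\mathbb R^{q\times r}$ with $B^\top B=I_r$. The coefficient matrix is $C=AB^\top$.

**Assumption 1 (Gaussian Noise).** The entries of $E$ and $\widetilde E$ are independent $N(0,1)$.

**Assumption 2 (Design).** The matrix $X$ is fixed and has full column rank $p$. The integer $r$ is known, $1\le r<q$, and $r\le p\le n\le n_1$.

**Assumption 3 (Comparable Cohorts).** $\widetilde L^\top\widetilde L/n_1\succeq A^\top X^\top XA/n$.

Assumption 3 holds with equality when the two cohorts have the same latent second moments. Some such link is needed, since otherwise $\widetilde L=0$ is allowed for every $A$. Unlike Yin et al., we impose no lower bound on the signal.

### 3.2 Risk Criterion

Define
$$\mathcal R=\inf_{\widehat C}\ \sup_{A,B,\widetilde L}\ \mathbb E\|X\widehat C-XC\|_F^2,$$
where the supremum is over parameters satisfying Assumption 3. Let $\mathcal R_0$ be the same quantity for estimators that ignore $\widetilde Y$. Throughout,
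$$d=q-r,\qquad \rho=\frac{n_1}{n},\qquad w=\frac1{1+\rho},\qquad \gamma=\frac{p}{w\sqrt{n_1d}}.$$
Because $n_1\ge n$,
$$\frac{n_1}{dn^2/p^2}\ \le\ \gamma^2\ \le\ \frac{4n_1}{dn^2/p^2}.\tag{1}$$

## 4 Computation & Theoretical Results

### 4.1 Shrinkage Estimators

Let $P_X$ project onto the columns of $X$, and let $\widehat C_{\rm ols}=(X^\top X)^{-1}X^\top Y$. For $\lambda\in[0,1]$, write
$$H=\frac{Y^\top P_XY+\lambda\widetilde Y^\top\widetilde Y}{1+\lambda\rho}=\sum_{i=1}^q\ell_iv_iv_i^\top,\qquad \ell_1\ge\dots\ge\ell_q.$$
By Proposition 4.1 of Yin et al., HiRRR equals $\widehat C_{\rm ols}P$ with $P=\sum_{i\le r}v_iv_i^\top$. We shrink each retained direction according to its eigenvalue gap:
$$\delta_i=(\ell_i-\ell_{r+1})_+,\qquad \phi_i=\frac{\delta_i}{\delta_i+p},\qquad \Phi=\sum_i\phi_iv_iv_i^\top,\qquad \widehat C^{\rm sh}_\lambda=\widehat C_{\rm ols}\Phi.$$

To reach the sharp threshold, we switch to the Efron–Morris estimator when the last gap is small. Let $\chi(t)$ equal $1$ for $t\le p^{4/3}$, equal $0$ for $t\ge p^{5/3}$, and equal $5-3\log t/\log p$ in between. For $p\ge q+2$, set
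$$\widehat C^{\rm em}=\widehat C_{\rm ols}\{I-(p-q-1)(Y^\top P_XY)^{-1}\},$$
$$\widehat C^{\rm sw}_\lambda=\chi(\delta_r)\,\widehat C^{\rm em}+\{1-\chi(\delta_r)\}\,\widehat C^{\rm sh}_\lambda.$$
Both estimators need only $q\times q$ matrix operations beyond those of HiRRR.

### 4.2 Theoretical Results

**Theorem 4.1 (Non-Asymptotic Minimax Risk).** *Let Assumptions 1–3 hold.*

*(a) In all dimensions, $\mathcal R\ge rp+wrd$.*

*(b) There is a universal constant $c_0$ such that, if $\gamma\ge c_0\sqrt{q/d}$, then*
$$\mathcal R=rp+\frac{n}{n+n_1}\,r(q-r),$$
*and $\widehat C^{\rm sh}_1$ is exactly minimax.*

*(c) For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $p\ge2q$ and $\gamma\le c_\varepsilon$ imply $\mathcal R\ge rp+(1-\varepsilon)rd$.*

By (1), part (c) applies when $n_1$ is a small fraction of $dn^2/p^2$. The risk then stays near or above the parameter count of ordinary RRR, however large $n_1/n$ is. For $p\ge2q\ge4r$, parts (b) and (c) locate the transition up to a constant. For fixed $q$, it can be located exactly.

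**Theorem 4.2 (Phase Transition).** *Let Assumptions 1–3 hold, fix $q$ and $r$, and let $p\to\infty$. The following statements are uniform over $n_1\ge n\ge p$.*

*(a) We have*
$$\mathcal R=rp+rd\{w+(1-w)(1-\gamma)_+^2\}+o(1),$$
*and the gain from single records is*
$$\mathcal R_0-\mathcal R=rd(1-w)\{1-(1-\gamma)_+^2\}+o(1).$$

*(b) Fix $\eta\in(0,1)$ and put*
$$x=\min\{1,(1-\eta)\gamma\},\qquad \lambda=\frac{wx}{1-(1-w)x}.$$
*The maximum risk of $\widehat C^{\rm sw}_\lambda$ is at most $\mathcal R+2\eta rd+o(1)$.*

*(c) If $(1-\eta)\gamma\ge1$ and $p\ge p_0(q,\eta)$, then $\mathcal R=rp+wrd$ exactly, and $\widehat C^{\rm sw}_1$ is minimax.*

The threshold comes from two competing terms in expansion (13) below. Consider a latent direction with squared signal $\tau$. Full pooling adds $w^2n_1d/\tau$ to the risk, because the latent scores of the single records are unknown. Shrinkage removes $p^2/\tau$. The second amount covers the first exactly when $\gamma\ge1$. Otherwise, the weight in (b) is lowered until it does.

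The shrinkage cannot be omitted.

**Proposition 4.3.** *Let Assumptions 1–3 hold, fix $q$ and $r$, and let $p\to\infty$ with $\gamma\to\gamma_0\in(0,\infty)$. There is $c>0$ such that HiRRR with $\lambda=1$ has maximum risk at least $(r+c)p$ for all large $p$.*

In this regime, fully pooled HiRRR has a worst case that exceeds $\mathcal R_0$ by a constant factor. The example uses weak signals, so it does not contradict the theorem of Yin et al.

## 5 Implications at the Dimensions of a Suicide Risk Study

The application of Yin et al. has $n=2922$, $n_1=8448$, $q=8$, selected rank $3$, and $222$ diagnosis codes. Its outcomes are binary, so we consider the Gaussian model with these dimensions and $p=222$.

Here $w\approx0.257$ and $\gamma\approx4.2$. By Theorem 4.1(a), every estimator has maximum risk above $669.8$, against the RRR parameter count of $681$. The possible reduction is less than $1.7\%$.

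Multiplying both cohorts by $100$ leaves $w$ unchanged but lowers $\gamma$ to $0.42$. The limiting formula in Theorem 4.2 then retains about two thirds of the pooled gain and prescribes $\lambda\approx0.16$.

## 6 Discussion

In the Gaussian hybrid model, $rp+wrd$ is a limit that no method can beat. Whether it can be attained uniformly depends on $\gamma$, and hence on the number of predictors as well as the two sample sizes.

The constant $c_0$ is not evaluated, and the sharp curve is proved only for fixed $q$. Its form when $q$ is comparable to $p$ remains open. We assume a known rank and a known spherical noise covariance. The loss sums over all outcomes, so the results do not rule out larger relative gains for one target outcome or at particular parameters. Binary outcomes are not covered.

# Appendix

## A Proofs

### A.1 Reduction & Technical Lemmas

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $P^\perp=I-P$ for any projection $P$. Put $\Psi=I-\Phi$ and $P_B=BB^\top$.

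Let $Z=(X^\top X)^{-1/2}X^\top Y$ and $L=(X^\top X)^{1/2}A$. Then
$$Z=M+W,\qquad M=LB^\top,\qquad \widetilde L^\top\widetilde L\succeq\rho L^\top L,$$
where $W$ is a $p\times q$ standard Gaussian matrix. The pair $(Z,\widetilde Y)$ is sufficient, and the problem is to estimate $M$ under squared Frobenius loss. The estimator $\widehat C^{\rm sh}_\lambda$ becomes $Z\Phi$.

We use the following bound of Davidson and Szarek (2001). If $G_0$ is an $m\times k$ standard Gaussian matrix with $m\ge k$, each of the events
$$s_{\max}(G_0)>\sqrt m+\sqrt k+t,\qquad s_{\min}(G_0)<\sqrt m-\sqrt k-t\tag{2}$$
has probability at most $e^{-t^2/2}$. Hence the $L^j$ norm of $\|G_0^\top G_0-mI\|$ is at most a constant, depending only on $j$, times $\sqrt{mk}$.

**Decomposing $H$:** Risk functions are lower semicontinuous by Fatou's lemma. Parameters with $L$ of rank $r$ are dense, since one can first make the constraint strict and then perturb $L$. For upper bounds we therefore assume that $L$ has rank $r$.

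Put $\alpha=1/(1+\lambda\rho)$ and $\kappa=\lambda\alpha$, so that $\alpha+\rho\kappa=1$ and $\kappa\le w\le\alpha$. Define
$$\Theta=\alpha L^\top L+\kappa\widetilde L^\top\widetilde L\succeq L^\top L,\qquad F=L\Theta^{-1/2},\qquad Q=F^\top F\preceq I,$$
$$G=\Theta^{-1/2}(\alpha L^\top W+\kappa\widetilde L^\top\widetilde E),\qquad T=\Theta^{1/2}B^\top+G.$$
Then $M=F(T-G)$ and
$$H=(\alpha p+\kappa n_1)I+T^\top T+\Delta,\tag{3}$$
where
$$\Delta=\alpha(W^\top W-pI)+\widetilde\Delta-G^\top G,\qquad \widetilde\Delta=\kappa(\widetilde E^\top\widetilde E-n_1I).$$
The columns of $G$ are independent centered Gaussian vectors with covariance
$$\Sigma=\kappa I+\alpha(\alpha-\kappa)Q\preceq V_\lambda I,\qquad V_\lambda=\alpha^2+\rho\kappa^2=w+(1-w)(1-\kappa/w)^2\le1.\tag{4}$$

Let $e=\|\Delta\|$. Almost surely $T^\top T=\sum_{i\le r}\theta_iu_iu_i^\top$ with $\theta_1\ge\dots\ge\theta_r>0$. Put
$$P_0=\sum_{i\le r}u_iu_i^\top,\qquad D=\sum_{i\le r}\delta_iv_iv_i^\top,\qquad D_0=T^\top T+\Delta-D.$$

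**Lemma A.1 (Perturbation).** *The matrix $D_0$ commutes with $P$, and for $i\le r$:*

*(i) $|\delta_i-\theta_i|\le2e$, $\|D_0\|\le e$, and $T^\top T\preceq D+2eI$;*

*(ii) $\theta_i\|P^\perp u_i\|\le2e$ and $\|P-P_0\|\le2e/\theta_r$;*

*(iii) $\theta_i\|P^\perp u_i\|\le\|P_0^\perp\Delta u_i\|+4e^2/\theta_r$.*

*Proof.* By (3), $T^\top T+\Delta$ has the eigenvectors and eigenvalue gaps of $H$. By Weyl's inequality, its first $r$ eigenvalues are within $e$ of the $\theta_i$, and its last $d$ lie in $[-e,e]$. The matrix $D_0$ has the same eigenvectors, and each of its eigenvalues is one of those last $d$. This gives (i).

Next, $P^\perp T^\top T=D_0P^\perp-P^\perp\Delta$ has norm at most $2e$. Since $\|P-P_0\|=\|P^\perp P_0\|$, this gives (ii). Applying the same identity to $u_i$ gives
$$\theta_i\|P^\perp u_i\|\le\|P_0^\perp\Delta u_i\|+2e\|P-P_0\|,$$
and (iii) follows. ∎

The next formula is a weighted form of the usual divergence of a spectral estimator (see Candès et al., 2013).

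**Lemma A.2 (Divergence).** *Let $H=\beta N^\top N+H_0$ have simple eigenvalues, with the scalar $\beta$ and the symmetric matrix $H_0$ fixed. Let $\Phi_f=\sum_if_i(\ell)v_iv_i^\top$ with differentiable $f_i$. For a fixed symmetric $Q_0$,*
$$\operatorname{div}_N(Q_0N\Phi_f)=\operatorname{tr}Q_0\,\operatorname{tr}\Phi_f+\beta\sum_ic_i(f)\,v_i^\top N^\top Q_0Nv_i,$$
*where*
$$c_i(f)=2\frac{\partial f_i}{\partial\ell_i}+\sum_{j\ne i}\frac{f_i-f_j}{\ell_i-\ell_j}.$$

*Proof.* Use the eigenbasis at the point of differentiation, and let a dot denote the derivative in $N_{kj}$. Then $\dot H_{ij}=\beta N_{ki}$ for $i\ne j$, $\dot H_{jj}=2\beta N_{kj}$, and the other diagonal entries of $\dot H$ vanish. First-order perturbation gives
$$(\dot\Phi_f)_{ij}=\beta N_{ki}\frac{f_i-f_j}{\ell_i-\ell_j}\quad(i\ne j),\qquad (\dot\Phi_f)_{jj}=2\beta N_{kj}\frac{\partial f_j}{\partial\ell_j}.$$
Apply the product rule and sum over $k$ and $j$. ∎

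### A.2 Lower Bounds

Let $\bar K=(I_r,K)$ with $K\in\mathbb R^{r\times d}$. In this subsection we reparametrize the two means as $L\bar K$ and $\widetilde L\bar K$. They belong to the model exactly when $\widetilde L^\top\widetilde L\succeq\rho L^\top L$.

**Lemma A.3 (Bayes Risk).** *Let $K,L,\widetilde L$ be independent, and let $K$ have independent $N(0,s)$ entries. Let $L$ have a smooth density $\pi$, Gaussian or compactly supported, such that*
$$I_\pi=\frac{\mathbb E\|\nabla\log\pi\|_F^2}{rp}<\infty,\qquad \mu=\frac{\mathbb E\operatorname{tr}(L^\top L)^{-1}}r<\infty.$$
*Suppose that either*

*(i) $\widetilde L$ is fixed with $\widetilde L^\top\widetilde L=JI$, or*

*(ii) $\widetilde L$ has independent $N(0,\tilde\nu)$ entries and $J=n_1\tilde\nu^2(1+qs)/(1+\tilde\nu)$.*

*Then every estimator of $M=(L,LK)$ has Bayes risk at least*
$$\frac{rp}{1+ds+I_\pi}+\frac{rd}{1+(J+1/s)\mu}.\tag{5}$$
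*For estimators that ignore $\widetilde Y$, this holds with $J=0$.*

*Proof.* Write the estimator as $(\widehat L,\widehat N)$, and assume that its Bayes risk is finite. Let $\xi_L$ and $\xi_K$ be the gradients in $L$ and $K$ of the log joint density of $(Z,\widetilde Y,L,K)$.

We have $\xi_L=W\bar K^\top+\nabla\log\pi$, so $\mathbb E\|\xi_L\|_F^2=rp(1+ds+I_\pi)$. Integration by parts gives $\mathbb E\langle\widehat L-L,\xi_L\rangle=rp$. Cauchy–Schwarz yields the first term of (5).

Next, $\xi_K=L^\top W(0,I_d)^\top+\tilde\xi-K/s$, where $\tilde\xi$ is the score of $\widetilde Y$. Given $L$, the three terms are uncorrelated. We claim that $\mathbb E\tilde\xi\tilde\xi^\top\preceq dJI$. This is immediate in case (i).

In case (ii), the rows of $\widetilde Y$ given $K$ are $N(0,\Omega)$, with $\Omega=I+\tilde\nu\bar K^\top\bar K$. The information of one row in a direction $U=(0,\dot K)$ is
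$$\tilde\nu^2\left[\operatorname{tr}(\bar K\Omega^{-1}\bar K^\top\,U\Omega^{-1}U^\top)+\operatorname{tr}\{(\bar K\Omega^{-1}U^\top)^2\}\right].$$
Use $\bar K\Omega^{-1}=(I+\tilde\nu\bar K\bar K^\top)^{-1}\bar K$, $\bar K\bar K^\top\succeq I$ and $\Omega^{-1}\preceq I$. The sum over the $rd$ coordinate directions is at most
$$\frac{\tilde\nu^2}{1+\tilde\nu}\left(d\|\bar K\|_F^2+\|K\|_F^2\right),$$
whose mean is at most $rdJ/n_1$. Invariance under left rotations of $K$ makes $\mathbb E\tilde\xi\tilde\xi^\top$ a multiple of $I$, which proves the claim.

Put $\zeta=L(L^\top L)^{-1}\xi_K$. Then $\mathbb E\|\zeta\|_F^2\le rd\{1+(J+1/s)\mu\}$. Integration by parts in $K$ gives $\mathbb E\langle\widehat N-LK,\zeta\rangle=rd$. Cauchy–Schwarz yields the second term. If $\widetilde Y$ is ignored, omit it from the joint density. ∎

**Proof of Theorem 4.1(a):** Fix $\varepsilon\in(0,1)$ and a smooth density with finite information, compactly supported in $\{L:(1-\varepsilon)I\prec L^\top L\prec I\}$. Scale $L$ by $\sqrt\omega$. Use case (i) with $J=\rho\omega$ and $s=\omega^{-1/2}$.

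This prior is supported in the model, $I_\pi=O(1/\omega)$, and $\mu\le1/\{(1-\varepsilon)\omega\}$. Letting $\omega\to\infty$ and then $\varepsilon\to0$ in (5) proves (a). With $J=0$, it also gives
$$\mathcal R_0\ge rp+rd.\tag{6}$$

**Using Gaussian priors:** Let $L$ have independent $N(0,\nu)$ entries, and use case (ii), with $ds\le1$ and $p\ge r+2$. Then $I_\pi=1/\nu$ and $\mu=1/\{\nu(p-r-1)\}$. Let $\pi_0$ be the prior probability that the constraint fails.

Project any estimator onto the Frobenius ball of radius $t$. This does not increase its loss when $\|M\|_F\le t$. Hence (5) is at most
$$\mathcal R+4t^2\pi_0+4\,\mathbb E\|M\|_F^4/t^2.$$
A nonnegative quadratic form in a centered Gaussian vector has second moment at most three times its squared mean. Applying this first in $L$ and then in $K$ gives $\mathbb E\|M\|_F^4\le36(rp\nu)^2$. Optimizing $t$, we obtain
$$\mathcal R\ge rp-rpds-\frac{rp}\nu+rd\left\{1+\frac{J+1/s}{\nu(p-r-1)}\right\}^{-1}-48\,rp\nu\sqrt{\pi_0}.\tag{7}$$

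**Proof of Theorem 4.1(c):** For $\varepsilon\in(0,1)$ and $u>0$, take
$$s=\frac\varepsilon p,\qquad \nu=\frac p{\varepsilon^2d},\qquad \tilde\nu=\frac{4(2+u)^2\rho p\nu}{n_1}.$$
Since $w\le1/2$ and $d\le p/2$, we have $n_1\ge8p/\gamma^2$. If $\gamma$ is small in terms of $u$, then $\sqrt r+u\sqrt p\le\sqrt{n_1}/2$. In that case (2) gives $\pi_0\le2e^{-u^2p/2}$. Choose $u=u(\varepsilon)$ so that the last term of (7) is at most $\varepsilon r$ in absolute value for every $p$.

We have $rpds+rp/\nu\le2\varepsilon rd$. Since $p-r-1\ge p/2$, $J\le2n_1\tilde\nu^2$ and $\rho\le1/w$,
$$\frac{J+1/s}{\nu(p-r-1)}\le\frac{64(2+u)^4\gamma^2}{\varepsilon^2}+\varepsilon.$$
This is at most $2\varepsilon$ when $\gamma$ is small in terms of $\varepsilon$. Thus $\mathcal R\ge rp+(1-5\varepsilon)rd$. Replacing $\varepsilon$ by $\varepsilon/5$ proves (c).

**Lower bound in Theorem 4.2(a):** By compactness, it suffices to consider sequences with $w\to w_0\in[0,1/2]$ and $\gamma\to\gamma_0\in[0,\infty]$. Theorem 4.1(a) covers $\gamma_0\ge1$, and Theorem 4.1(c) covers $\gamma_0=0$.

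For $0<\gamma_0<1$, fix $y,\varepsilon>0$ and take
$$s=p^{-3/2},\qquad \nu=\frac{yp}{d\gamma^2(1-w)},\qquad \tilde\nu=(1+\varepsilon)\frac{\rho p\nu}{n_1}=(1+\varepsilon)wy.$$
By (2) and $n_1\ge p$, the probability $\pi_0$ is exponentially small in $p$. Also,
$$\frac{J+1/s}{\nu(p-r-1)}\longrightarrow\frac{(1+\varepsilon)^2(1-w_0)y}{1+(1+\varepsilon)w_0y}.$$
Take the limit in (7) and then let $\varepsilon\to0$. This gives
$$\liminf\frac{\mathcal R-rp}{rd}\ge w_0+(1-w_0)\left(\frac1{1+y}-\frac{\gamma_0^2}y\right).$$
At $y=\gamma_0/(1-\gamma_0)$, the last factor equals $(1-\gamma_0)^2$. ∎

### A.3 Proof of Theorem 4.1(b)

Let $\lambda=1$, so that $\alpha=\kappa=w$. We first derive a risk bound that needs only $n_1\ge q$. Write $\mathsf R_{\rm sh}$ for the risk of $Z\Phi$.

**Separating the risk:** The stacked matrix
$$U=\sqrt w\begin{pmatrix}L\\ \widetilde L\end{pmatrix}\Theta^{-1/2}$$
has orthonormal columns. Complete it to an orthogonal matrix $(U,U_\perp)$, and put $a=p+n_1-r$. Apply $U^\top$ and $U_\perp^\top$ to the stacked noise $(W^\top,\widetilde E^\top)^\top$. This produces independent standard Gaussian matrices $G/\sqrt w$ and $N$, with $N$ of size $a\times q$. Moreover,
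$$H=T^\top T+wN^\top N,\qquad \Delta=w\{N^\top N-(a+r)I\}.$$
In particular, $\Delta$ is independent of $T$.

Let $U_1$ consist of the first $p$ rows of $U_\perp$. Then $Z=FT+U_1N$ and $\|U_1\|_F^2=p-w\operatorname{tr}Q$. Hence
$$Z\Phi-M=F(G-T\Psi)+U_1N\Phi.$$
Multiplying $N$ on the left by an orthogonal matrix changes neither its law nor $\Phi$. Averaging over that matrix removes the cross term and gives
$$\mathsf R_{\rm sh}=\mathbb E\|F(G-T\Psi)\|_F^2+\frac{p-w\operatorname{tr}Q}{a}\,\mathbb E\|N\Phi\|_F^2.\tag{8}$$

The matrix $\Phi$ is a bounded Lipschitz function of $H$, because it is a Lipschitz scalar function applied to $H-\ell_{r+1}I$. Stein's identity therefore applies to both terms. The spectrum of $H$ is almost surely simple.

For $i\le r$, put $h_i=1/(\delta_i+p)$, and let $h=\sum_{i\le r}h_i$. Then $\phi_i=1-ph_i$, $ph\le r$, and $h_r=\max_ih_i$. For $i,j\le r$, the difference quotient of $\phi$ is $ph_ih_j$, and $\partial\phi_i/\partial\ell_i=ph_i^2$. For $i\le r<j$, the quotient lies in $[0,h_i]$. Therefore
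$$0\le c_i(\phi)\le h_i(d+2ph)\quad(i\le r),\qquad 0\le c_j(\phi)\le h\quad(j>r).$$
It follows that $\sum_ic_i(\phi)\le2qh$. Since $0\le\phi_i\le1$, also $0\le c_i(\phi^2)\le2c_i(\phi)$.

**Bounding the first term:** Put $z_i=v_i^\top T^\top QTv_i$. Lemma A.1(i) gives $z_j\le2e$ for $j>r$.

Let $T_1$ be the $r\times r$ matrix with columns $\sqrt{h_i}\,Tv_i$. The same lemma gives $T_1^\top T_1\preceq I+2e\operatorname{diag}(h_i)$. Since $T_1T_1^\top$ is orthogonally similar to $T_1^\top T_1$ and $0\preceq Q\preceq I$,
$$\sum_{i\le r}h_iz_i=\operatorname{tr}(QT_1T_1^\top)\le\operatorname{tr}Q+2eh.$$
Using $\operatorname{tr}\Psi=d+ph$ and Lemma A.2,
$$-\operatorname{div}_T(QT\Psi)\le-(d+ph)\operatorname{tr}Q+(d+2ph)(\operatorname{tr}Q+2eh)+2deh\le(pr+4qe)h.$$
Lemma A.1(i) also gives
$$\|FT\Psi\|_F^2\le p\sum_{i\le r}\phi_i(1-\phi_i)+2ep^2h_rh+\|TP^\perp\|_F^2.$$
By Stein's identity with variance $w$, the first term of (8) is at most
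$$wq\operatorname{tr}Q+\mathbb E\Big[p\sum_{i\le r}\phi_i(1-\phi_i)+\|TP^\perp\|_F^2+\{2ep^2h_r+2w(pr+4qe)\}h\Big].$$

**Bounding the second term:** We have $w\|Nv_i\|^2\le2wa+e$. Stein's identity and Lemma A.2 give
$$\mathbb E\|N\Phi\|_F^2=\mathbb E\operatorname{div}_N(N\Phi^2)\le\mathbb E\big[a\operatorname{tr}\Phi^2+4q(2wa+e)h\big].$$
Now $\operatorname{tr}\Phi^2\ge r-2ph$ and $p/a\le n/n_1\le2w$. So the second term of (8) is at most
$$-wr\operatorname{tr}Q+\mathbb E\Big[p\sum_{i\le r}\phi_i^2+\{2wpr+8wq(p+e)\}h\Big].$$

**Combining the two terms:** Since $p\sum_{i\le r}\phi_i=rp-p^2h$ and $\operatorname{tr}Q\le r$,
$$\mathsf R_{\rm sh}\le rp+wrd+\mathbb E\,\Xi,\qquad \Xi=\|TP^\perp\|_F^2-p^2h+\{16wq(p+e)+2ep^2h_r\}h.\tag{9}$$

Put $g_i=1/(\theta_i+p)$, $g=\sum_{i\le r}g_i$ and $\bar e=e/p$. Lemma A.1 gives $|h_i-g_i|\le2\bar e g_i$ and
$$\|TP^\perp\|_F^2=\sum_{i\le r}\theta_i\|P^\perp u_i\|^2\le(4e^2+2ep)g.$$
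Since $ph_r\le1$,
$$\Xi\le p^2g\left[-1+4\bar e+4\bar e^2+(1+2\bar e)\left\{\frac{16wq}p(1+\bar e)+2\bar e\right\}\right].\tag{10}$$

The hypothesis of (b) reads $p\ge c_0w\sqrt{n_1q}$. Together with $p\le n\le2wn_1$, it implies $n_1\ge q$ when $c_0\ge2$. Hence $wq/p\le1/c_0$. Since $q\le a\le2n_1$, the moment bound after (2) shows that $\mathbb E\bar e^2$ is at most a universal constant times $c_0^{-2}$.

For large $c_0$, the bracket in (10) therefore has negative mean. It is independent of $g$, so $\mathbb E\,\Xi\le0$. With part (a), this proves (b). ∎

### A.4 Upper Bounds in Theorem 4.2

Fix $q$, $r$ and $\eta\in(0,1)$. Consider any $\lambda\in[0,1]$ with
$$\kappa^2n_1d\le(1-\eta)^2p^2.\tag{11}$$
Let $\tau_1\ge\dots\ge\tau_r=\tau$ be the eigenvalues of $\Theta$.

For random quantities, $O(\cdot)$ and $o(\cdot)$ now refer to every fixed $L^k$ norm. They are uniform over the parameters, $n$, $n_1$ and $\lambda$ under consideration. By (2), (4), (11) and Lemma A.1,
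$$G=O(1),\qquad e=O(p),\qquad \Delta-\widetilde\Delta=O(\sqrt p),\qquad \delta_i=\tau_i+O(p+\sqrt{\tau_i}).\tag{12}$$
The estimation error is
$$Z\Phi-M=W\Phi+F(G-T)\Psi.$$
Lemma A.1(i) gives $\|T\Psi\|_F^2\le q(p+2e)$. Thus the loss of $Z\Phi$ is $O(p)$ for all parameters.

**Expanding the risk when $\tau\ge p^{5/4}$:** Put $\epsilon=p/\tau+\tau^{-1/2}=o(1)$ and $\Lambda=1+p/\sqrt\tau$. Work on the event
$$\|G\|\le\sqrt\tau/4,\qquad e\le\tau/8.$$
By (12), its complement has probability $O(\tau^{-k})$ for every $k$. On this event, $\theta_r\ge\tau/2$ and $\delta_i\ge\tau_i/4$ for $i\le r$.

We have $\|P_0-P_B\|\le\|TP_B^\perp\|/\sqrt{\theta_r}=O(\tau^{-1/2})$. With Lemma A.1(ii) and (12), this gives
$$P=P_B+O(\epsilon),\qquad \Phi=P_B+O(\epsilon),\qquad \operatorname{tr}\Phi^2=r-2p\operatorname{tr}\Theta^{-1}+O(p\epsilon/\tau).$$
Since $W^\top W-pI=O(\sqrt p)$ and $\sqrt p\,\epsilon=o(\Lambda^2)$,
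$$\|W\Phi\|_F^2=\|WB\|_F^2-2p^2\operatorname{tr}\Theta^{-1}+o(\Lambda^2).$$

Next, $D\Psi=p\Phi$, so $T^\top T\Psi=p\Phi+(D_0-\Delta)\Psi$. Because $PD_0P^\perp=0$, we have $B^\top D_0\Psi=O(p\epsilon)$. Thus
$$(TB)^\top T\Psi=pB^\top-B^\top\widetilde\Delta P_B^\perp+o(p).$$
Also, $(TB)^{-1}=(\Theta^{1/2}+GB)^{-1}=\Theta^{-1/2}+O(1/\tau)$. It follows that
$$(G-T)\Psi=\Gamma+o(\Lambda),\qquad \Gamma=(G+\Theta^{-1/2}B^\top\widetilde\Delta)P_B^\perp-p\Theta^{-1/2}B^\top=O(\Lambda).$$
Since $F^\top W=O(1)$, the loss on the event equals
$$\|WB\|_F^2-2p^2\operatorname{tr}\Theta^{-1}+\|F\Gamma\|_F^2-2p\langle F^\top WB,\Theta^{-1/2}\rangle+o(\Lambda^2).$$
The loss and the displayed leading terms are $O(p)$, so the complementary event contributes $o(1)$ to their means.

The inner product has mean zero. The matrices $G$ and $\widetilde\Delta$ are uncorrelated, being odd and even in the noise. In a basis adapted to $B$, the off-diagonal block of $\widetilde\Delta$ has uncorrelated centered entries of variance $\kappa^2n_1$. Therefore
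$$\mathsf R_{\rm sh}=rp+d\operatorname{tr}(Q\Sigma)-2p^2\operatorname{tr}\Theta^{-1}+(p^2+\kappa^2n_1d)\operatorname{tr}(Q\Theta^{-1})+o(1+p^2/\tau).\tag{13}$$
Using $Q\preceq I$, (4) and (11), we conclude that
$$\mathsf R_{\rm sh}\le rp+rdV_\lambda-\frac{\eta p^2}{2\tau}+o(1).\tag{14}$$

**Removing the remainder when $\lambda=1$:** Keep $\tau\ge p^{5/4}$ and return to (9). Condition on $T$, and first suppose that $\theta_r\ge\tau/2$. By independence and (11),
$$\mathbb E\big[\|P_0^\perp\Delta u_i\|^2\mid T\big]=w^2ad\le(1-\eta)^2p^2+pd.$$
Since $e^2/\theta_r=o(p)$ and $\sum_i\theta_i^{-1}=(1+o(1))g$, Lemma A.1(iii) gives
$$\mathbb E\big[\|TP^\perp\|_F^2\mid T\big]\le\{(1-\eta)^2+o(1)\}p^2g.$$
Furthermore,
$$(1-2e/\theta_r)g\le h\le(1+2\bar e)g,\qquad h_r\le(1+2\bar e)/\theta_r.$$
The expression in braces in (9) is thus $O(p+p^3/\tau)=o(p^2)$. Hence $\mathbb E[\Xi\mid T]\le-\eta p^2g$ for large $p$.

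The event $\theta_r<\tau/2$ has probability $O(\tau^{-2})$. On it, (10) bounds $\mathbb E[\Xi\mid T]$ by a constant times $p$. With probability at least $1/2$, we have $\tau/2\le\theta_r\le2\tau$ and so $g\ge1/(3\tau)$. For large $p$, therefore,
$$\mathsf R_{\rm sh}\le rp+wrd-\frac{\eta p^2}{7\tau}.\tag{15}$$

**Bounding the Efron–Morris risk:** For $p\ge q+2$, Efron and Morris (1972) give
$$\mathsf R_{\rm em}=pq-(p-q-1)^2\,\mathbb E\operatorname{tr}(Z^\top Z)^{-1}.$$
By Jensen's inequality and $L^\top L\preceq\Theta$, the expectation is at least $d/p+1/(\tau+p)$. For large $p$, this yields
$$\mathsf R_{\rm em}\le rp+2d(q+1)-\frac{p^2}{2(\tau+p)}.\tag{16}$$

The loss is at most $2\|W\|_F^2+2p^2\operatorname{tr}(Z^\top Z)^{-1}$. Given the other columns of $Z$, each diagonal entry of $(Z^\top Z)^{-1}$ is the reciprocal of a noncentral $\chi^2_{p-q+1}$ variable. This loss is therefore also $O(p)$.

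**Combining the two estimators:** By convexity, the loss of $\widehat C^{\rm sw}_\lambda$ is at most the average of the two losses with weights $\chi(\delta_r)$ and $1-\chi(\delta_r)$. Write $\mathsf R_{\rm sw}$ for its risk. We apply (12) and Cauchy–Schwarz in three ranges, with $p$ large.

*Range 1: $\tau\le p^{5/4}$.* Here $\chi(\delta_r)=1$ except with probability $O(p^{-k})$ for every $k$. By (16), $\mathsf R_{\rm sw}\le\mathsf R_{\rm em}+o(1)\le rp$.

*Range 2: $p^{5/4}\le\tau\le p^{7/4}$.* We have
$$|\chi(\delta_r)-\chi(\tau)|\le\frac{6|\delta_r-\tau|}{\tau\log p}+\mathbf 1\{|\delta_r-\tau|>\tau/2\}=o(p/\tau).$$
Consequently,
$$\mathsf R_{\rm sw}\le\chi(\tau)\mathsf R_{\rm em}+\{1-\chi(\tau)\}\mathsf R_{\rm sh}+o(p^2/\tau).$$
Since $p^2/\tau\ge p^{1/4}$, (14) and (16) place both risks below $rp$ by a fixed multiple of $p^2/\tau$. Hence $\mathsf R_{\rm sw}\le rp$.

*Range 3: $\tau\ge p^{7/4}$.* Here $\chi(\delta_r)=0$ except with probability $O(\tau^{-4})$. So $\mathsf R_{\rm sw}\le\mathsf R_{\rm sh}+O(p/\tau^2)$, and the negative term in (14) or (15) absorbs the remainder.

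Under (11), we have shown that
$$\sup\mathsf R_{\rm sw}\le rp+rdV_\lambda+o(1),\tag{17}$$
and that the $o(1)$ can be dropped when $\lambda=1$ and $p$ is large.

The weight in Theorem 4.2(b) has $\kappa=wx$ and satisfies (11). By (4),
$$V_\lambda=w+(1-w)(1-x)^2\le w+(1-w)(1-\gamma)_+^2+2\eta.$$
Together with the lower bound of Section A.2, this proves (b). Letting $\eta\to0$ gives the formula for $\mathcal R$ in (a).

The estimator with $\lambda=0$ ignores $\widetilde Y$ and has $V_0=1$. Thus (6) and (17) give $\mathcal R_0=rp+rd+o(1)$, which completes (a). If $(1-\eta)\gamma\ge1$, then $\lambda=1$ and $V_1=w$, and (c) follows from Theorem 4.1(a). ∎

### A.5 Proof of Proposition 4.3

Fix $B$, and take $L^\top L=pI$ and $\widetilde L^\top\widetilde L=\rho pI$, so that $\Theta=pI$. By (3) and the central limit theorem,
$$\frac{T^\top T+\Delta}p\ \xrightarrow{\ d\ }\ P_B+\frac{\mathcal W}{\gamma_0\sqrt d},$$
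where $\mathcal W$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance one.

The limit has a density. Almost surely, its spectrum is simple and its leading rank-$r$ projection $P_\infty$ differs from $P_B$. The loss of HiRRR is
$$\|ZP-M\|_F^2=\|WP\|_F^2+p\|B^\top P^\perp\|_F^2,$$
and $W^\top W/p\to I$ in probability. By continuous mapping and Fatou's lemma, the risk divided by $p$ has limit inferior at least $r+\mathbb E\|B^\top P_\infty^\perp\|_F^2>r$. ∎
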